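# Sample-Optimal Sparse Multi-Task Regression on Graphs via Multiscale Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ linear regressions indexed by the nodes of a graph. Every parameter vector is $s$-sparse in $\mathbb R^d$, and the vectors at the ends of an edge $e$ differ in at most $k_e$ coordinates. Known recovery guarantees for total-variation methods in this model need one node that can solve its own problem, and a total sample size at least quadratic in $m$. We determine the sample complexity of stable recovery for Gaussian designs on every graph. First, we show that it is governed by
$$\Gamma=\max_v\sum_{j=1}^s\frac{\log(ed/j)}{N_v(j)},$$
where $N_v(j)$ counts the samples at weighted distance less than $j$ from $v$. If $\Gamma$ is small and each node has $\Omega(\log m)$ samples, noise is amplified by at most a constant. If $\Gamma$ is large, every method amplifies worst-case noise by $e^{\Omega(\Gamma)}$. Second, we give a polynomial-time algorithm that converges linearly at this threshold. With equal sample sizes and edge budgets, a variant attains the minimax rate under Gaussian noise on every connected graph, with no extra logarithm.

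## 1 Introduction

We consider $m$ regression tasks placed on the nodes of a known undirected graph $\mathcal G$. Node $v$ observes
$$y_v=X_v\theta_v^*+w_v,\qquad X_v\in\mathbb R^{n_v\times d},\tag{1}$$
where $w_v$ is noise. Each edge $e$ carries an integer budget $k_e\ge1$. The unknown array $\theta^*=(\theta_1^*,\dots,\theta_m^*)$ belongs to
$$\Theta=\big\{\theta:\ \|\theta_v\|_0\le s\text{ for all }v,\quad \|\theta_u-\theta_v\|_0\le k_e\text{ for all edges }e=\{u,v\}\big\}.\tag{2}$$
On a path, (2) describes a model that changes in a few coordinates at each time step. On other graphs it describes related sites or users. We are interested in the regime $n_v\ll s$, where no node can identify its own vector.

The usual estimator penalizes the total variation (TV) $\sum_{\{u,v\}}\|\theta_u-\theta_v\|_1$, summed over edges. Richards et al. (2021) analyzed it on trees with $k_e=k$. Up to logarithms, their guarantee needs $s+m^2k\,\mathrm{diam}(\mathcal G)$ samples, of which at least $s$ sit at one node. The model has only about $s+mk$ degrees of freedom. Our aim is to find the true requirement and to meet it efficiently.

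### 1.1 Challenges and open problems

**Statistics:** The joint design is block diagonal, so each sample sees one node. An error may be concentrated on one node, spread over the graph, or present at all scales in between. Counting degrees of freedom therefore does not determine the sample size.

**Computation:** The set $\Theta$ is a union of exponentially many subspaces, and its constraints couple the coordinates at every edge. We do not know how to project onto it efficiently.

To our knowledge, three questions are open.

1. Which graphs and sample allocations permit stable recovery? Is a well-sampled node needed?
2. Can a polynomial-time method work with that many samples?
3. Can it attain the minimax rate?

### 1.2 Major contributions

Let $D$ be the shortest-path metric with edge lengths $k_e$, and put
$$N_v(r)=\sum_{u:\,D(u,v)<r}n_u,\qquad \Gamma_v=\sum_{j=1}^s\frac{\log(ed/j)}{N_v(j)},\qquad \Gamma=\max_v\Gamma_v.\tag{3}$$

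**1) A sharp threshold on every graph.** If $\Gamma\lesssim1$ and $\min_v n_v\gtrsim\log(em)$, stable recovery is possible with high probability. Conversely, every decoder amplifies worst-case noise by $e^{\Omega(\Gamma)}$ (Theorem 4). For equal sample sizes the $\log m$ condition is also necessary.

With $k_e=k$, the threshold per node on a square grid is of order
$$k\log\frac{ed}k+\frac sm\log\frac{ed}s+\log m.$$
On a path, the first term must be multiplied by $\log(2\min\{m,s/k\})$.

**2) Algorithmic guarantees.** A sequence of convex penalized least-squares problems converges linearly under the same conditions (Theorem 5 and Corollary 6). Its penalty weight is a universal constant. Suppose $\mathcal G$ is connected, $n_v=n$ and $k_e=k\ge2$. Then a variant has mean squared error per node of order
$$\frac{\sigma^2}{n}\Big(k\log\frac{ed}k+\frac sm\log\frac{ed}s\Big),$$
which is minimax optimal (Theorem 7).

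### 1.3 Related works

**Graph-penalized regression:** The network Lasso of Hallac et al. (2015) couples local models through a penalty on edges. The work closest to ours is Richards et al. (2021), whose bounds appear in Table 1. They also discuss a noiseless stepwise scheme, which solves the root and then one edge at a time.

Donnat et al. (2025) prove restricted eigenvalue conditions for TV-penalized block-diagonal designs. They obtain consistency from constant-length trajectories on well-connected graphs. Tyagi (2025) treats Laplacian penalties with partial local measurements. Neither characterizes the sample size needed for (2).

| Method | Graph | Needs a node with $\gtrsim s$ samples | Total samples |
|---|---|---|---|
| Separate Lasso | any | yes | $ms$ |
| Stepwise, noiseless | tree | yes | $s+mk$ |
| TV basis pursuit | tree | yes | $s+m^2k\,\mathrm{diam}(\mathcal G)$ |
| TV basis pursuit, shared non-root design | tree | yes | $s+m^2k$ |
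| This paper | any connected | no | $s+mk$ |

*Table 1: Sufficient sample sizes for $k_e=k$, with logarithms suppressed.*

**Special structures:** When all nodes share one vector, Ji et al. (2023) split the error into an average and a disagreement. They show that a quadratic consensus penalty supplies the curvature that the local losses lack. Our curvature bound applies this split at every scale of the graph.

Asiaee et al. (2018) study a shared vector plus individual deviations, which corresponds to a star. Ba et al. (2012) study sequences with sparse increments. Eftekhari et al. (2015) prove restricted isometry for block-diagonal matrices, with bounds that depend on the coherence of the sparsity basis.

**Proof techniques:** Gordon's (1985) comparison was applied to sums of independent Gaussian matrices by Akhtiamov et al. (2024). Projecting a Gaussian vector onto a convex set of large measure is a device from discrepancy theory (Rothvoss, 2017). Multistage $\ell_p$ methods for a single sparse vector appear in Agarwal et al. (2012) and, with thresholding between stages, in Juditsky et al. (2023). The depth-first ordering in Section 4.2 is from Padilla et al. (2018).

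### 1.4 Notation and paper organization

Section 2 fixes the model. Section 3 proves the threshold, and Section 4 gives the algorithm. Proofs are in the appendix.

**Notation:** The norm $\|\cdot\|$ is Euclidean. For an array $\delta=(\delta_v)_v$, we write
$$X\delta=(X_v\delta_v)_v,\qquad \|\delta\|_{\mathbf n}^2=\sum_v n_v\|\delta_v\|^2.$$
We set $n_{\min}=\min_v n_v$ and $B(v,r)=\{u:D(u,v)<r\}$. The map $H_b$ keeps the $b$ largest entries of a vector in absolute value and zeroes the rest. The letters $c,C$ denote positive universal constants that may change between lines. We assume $1\le s\le d$ and $d\ge2$.

## 2 Setup and Background

### 2.1 Problem setting

**Assumption 1 (Gaussian designs).** All rows of all designs are independent. The rows of $X_v$ are $\mathcal N(0,\Sigma_v)$, with $I\preceq\Sigma_v\preceq\kappa I$.

The covariances are unknown and may differ across nodes.

A decoder $\hat\theta$ is *$A$-stable* if $\|\hat\theta(y)-\theta^*\|_{\mathbf n}\le A\|w\|$ for all $\theta^*\in\Theta$ and all $w$. Stability is determined by the restricted eigenvalue
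$$\mu(X)=\inf_{\theta\ne\theta'\in\Theta}\frac{\|X(\theta-\theta')\|^2}{\|\theta-\theta'\|_{\mathbf n}^2}.$$
Indeed, least squares over $\Theta$ is $2\mu^{-1/2}$-stable. Conversely, an $A$-stable decoder returns $\theta'$ on input $X\theta'$. That input also arises from $\theta$ with noise $X(\theta'-\theta)$, so $A\ge\mu^{-1/2}$.

For a budget $1\le b\le d$, let $q=4+\log(d/b)$ and $p=q/(q-1)\le4/3$. We use the dual pair of norms
$$[z]_b=b^{1/2-1/p}\|z\|_p,\qquad [g]_b^*=b^{1/2-1/q}\|g\|_q.\tag{4}$$

### 2.2 Network setting

Averaging over balls can overload a node, such as the center of a star. The following kernels spread mass as widely as a ball does and overload no node.

**Lemma 1.** For every $r>0$, one can compute in polynomial time a row-stochastic matrix $A$ such that:

- (a) $A(v,u)>0$ implies $D(u,v)<4r$;
- (b) $A(v,u)\le n_u/N_v(r)$;
- (c) $\sum_v n_vA(v,u)\le2n_u$.

*Proof.* See Appendix A.

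Let $L$ be the number of integers $i\ge1$ with $4\cdot9^i\le s$. For $i\le L$, let $A_i$ be the kernel of radius $9^i$, and set $b_i=4\cdot9^i$.

Add an auxiliary node $0$, at which every array equals zero. Put $A_{L+1}(u,0)=1$ for all $u\in\{1,\dots,m\}$, and $b_{L+1}=s$. For every $\theta\in\Theta$ and $i\le L+1$,
$$A_i(u,v)>0\quad\Longrightarrow\quad\|\theta_u-\theta_v\|_0\le b_i.\tag{5}$$

## 3 Curvature Analysis and Sample Complexity

The analysis has three parts.

**1)** We define a penalty that is small at $\theta^*$ whenever it is built from an approximation of $\theta^*$.

**2)** We show that the loss and the penalty together have curvature in every direction.

**3)** We deduce stable recovery for small $\Gamma$, and prove the converse.

### 3.1 The multiscale penalty

For a reference array $x$, define
$$R(\theta;x)^2=\sum_{i=1}^{L+1}\sum_{u,v}n_uA_i(u,v)\,\big[\theta_u-\theta_v-H_{b_i}(x_u-x_v)\big]_{b_i}^2.\tag{6}$$
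This function is convex in $\theta$. The function $R(\delta):=R(\delta;0)$ is a norm, and
$$R(\theta-\theta')\le R(\theta;x)+R(\theta';x).\tag{7}$$

**Proposition 2.** For every $\theta^*\in\Theta$ and every array $x$,
$$R(\theta^*;x)\le24\,\|x-\theta^*\|_{\mathbf n}.$$

*Proof.* See Appendix B.

The constant does not grow with the number of scales. This is because the budgets $b_i$ increase geometrically.

### 3.2 Restricted strong convexity on the graph

**Theorem 3.** Let Assumption 1 hold, and let $n_{\min}\ge C\log(em)$. With probability at least $1-e^{-cn_{\min}}$,
$$\|\delta\|_{\mathbf n}\le16\|X\delta\|+1296\sqrt{\kappa\Gamma}\,R(\delta)\qquad\text{for all arrays }\delta.\tag{8}$$

*Proof.* See Appendix C.

The main difficulty is uniformity over the ways in which $\delta$ can distribute its size across nodes. We handle it by exposing the nodes in decreasing order of size. At each node we slightly correct a Gaussian vector so that a dual potential stays small.

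### 3.3 The sharp threshold

**Theorem 4.**

(a) Let Assumption 1 hold, with $\kappa\Gamma\le c$ and $n_{\min}\ge C\log(em)$. Then $\mu(X)\ge2^{-10}$ with probability at least $1-e^{-cn_{\min}}$.

(b) Let $\Sigma_v=I$ for all $v$. For every graph, all budgets and all sample sizes,
$$\mathbb E\,\mu(X)\le e^{-c\Gamma}.$$
If $n_v=n$ for all $v$, then also $\mathbb E\,\mu(X)\le Cm^{-1/n}$.

*Proof.* See Appendix D.

By (b) and Markov's inequality, with probability at least $1-e^{-c\Gamma/2}$ every $A$-stable decoder has $A\ge e^{c\Gamma/4}$.

For equal sample sizes, $n\Gamma$ does not depend on $n$. The number of samples per node that is necessary and sufficient for bounded $A$ is therefore of order
$$n^*=n\Gamma+\log(em).$$

## 4 Iterative Penalized Least Squares

Starting from $\theta^0=0$, we compute
$$\theta^{t+1}\in\arg\min_\theta\ \|y-X\theta\|^2+\lambda R(\theta;\theta^t)^2,\qquad\lambda=2^{-12}K^{-2}.\tag{9}$$
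Here $K=24$ is the constant of Proposition 2. We allow each minimization an additive error $\varepsilon\ge0$ in the objective.

The objective is convex and coercive, and has $O(m^2\log(es))$ terms. The ellipsoid method therefore solves each step in time polynomial in the input size and $\log(1/\varepsilon)$.

### 4.1 Linear convergence to the noise level

We first state a deterministic result.

**Theorem 5.** Suppose (8) holds and $\kappa\Gamma\le2^{-14}\lambda$. For all $\theta^*\in\Theta$, all $w$ and all $t$,
$$\|\theta^t-\theta^*\|_{\mathbf n}^2\le2^{-t}\|\theta^*\|_{\mathbf n}^2+C(\nu^2+\varepsilon),\tag{10}$$
where
$$\nu=\sup_{\delta\neq0}\frac{\langle w,X\delta\rangle}{\big(\|X\delta\|^2+\frac\lambda2R(\delta)^2\big)^{1/2}}\le\|w\|.$$

*Proof.* See Appendix E.

**Corollary 6.** Let Assumption 1 hold, with $\kappa\Gamma\le c$ and $n_{\min}\ge C\log(em)$. There is an event $\mathcal E$, depending only on $X$ and of probability at least $1-e^{-cn_{\min}}$, on which (10) holds for all $\theta^*\in\Theta$ and all $w$. If $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, then
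$$\mathbb E\,\nu^2\le C\kappa\sigma^2\sum_v n_v\Gamma_v.$$

*Proof.* See Appendix E.

With $\varepsilon=0$, the limit points of (9) thus give an $O(1)$-stable decoder. Without noise, the iterates converge to $\theta^*$.

### 4.2 The minimax rate

In this subsection $\mathcal G$ is connected, $n_v=n$ and $k_e=k\le s$. On a path, Corollary 6 loses a logarithm in the Gaussian risk. Two more penalty terms remove it.

List the nodes in depth-first order. A *change* of an array is a pair of consecutive nodes together with a coordinate in which they differ. A depth-first walk crosses each edge of its tree twice, so every $\theta\in\Theta$ has at most $2km$ changes.

Let $P(x)$ be a Euclidean projection of $x$ onto the arrays with at most $2km$ changes. It can be computed in polynomial time. One dynamic program segments each coordinate for each number of changes, and a second allocates the budget among coordinates.

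Let $\bar\theta=\frac1m\sum_v\theta_v$. Let $W$ subtract this mean, pad the list with zeros to length $M=2^{\lceil\log_2m\rceil}$, and apply the orthonormal Haar transform to each coordinate. With $S=\min\{d,s+km\}$, define
$$R_+(\theta;x)^2=R(\theta;x)^2+n\big[W(\theta-P(x))\big]_{km}^2+mn\big[\bar\theta-H_S(\bar x)\big]_S^2.$$
The middle term uses (4) in dimension $Md$.

**Theorem 7.** Let $w\sim\mathcal N(0,\sigma^2I)$ be independent of $X$, and put
$$\psi=\frac{\sigma^2}n\Big(k\log\frac{ed}k+\frac sm\log\frac{ed}s\Big).$$

(a) Run (9) with $R_+$ in place of $R$ and with a larger universal $K$. Under the conditions of Corollary 6,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac{\|\theta^t-\theta^*\|^2}m\Big]\le2^{-t}\frac{\|\theta^*\|^2}m+C\kappa\psi+\frac{C\varepsilon}{mn}.$$

(b) Let $k\ge2$ and $\Sigma_v=I$. For every estimator there is $\theta^*\in\Theta$ such that $\|\hat\theta-\theta^*\|^2/m\ge c\psi$ with probability at least $c$.

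*Proof.* See Appendix F.

We close the section with three comments.

**(i) Dependence on the graph:** Let $n_v=n$ and $k_e=k\le s$. Write $V_v(r)$ for the number of nodes fewer than $r$ hops from $v$. Then
$$n\Gamma=\max_v\sum_{j\le s}\frac{\log(ed/j)}{V_v(\lceil j/k\rceil)}.$$
Every connected graph has $V_v(r)\ge\min\{r,m\}$, with equality at the end of a path. The path is therefore the hardest connected graph. Its harmonic sum becomes a convergent one when $V_v(r)\gtrsim\min\{r^2,m\}$. This gives Table 2.

| Graph | Order of $n^*$ |
|---|---|
| No edges | $s\log\frac{ed}s+\log m$ |
| Path, cycle | $k\log\frac{ed}k\cdot\log\big(2\min\{m,\frac sk\}\big)+\frac sm\log\frac{ed}s+\log m$ |
| Square grid, star, complete binary tree | $k\log\frac{ed}k+\frac sm\log\frac{ed}s+\log m$ |

*Table 2: Samples per node that are necessary and sufficient for stable recovery.*

**(ii) A well-sampled root is not needed:** On a connected graph with $m\ge s/k$, it suffices that each node has $O(k\log(ed/k)\log(em))$ samples. This holds even for dense vectors, where $s=d$.

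**(iii) A well-sampled root does not ensure stability:** Give one end of a path arbitrarily many samples, and every other node $a\,k\log(ed/k)$ samples. Apply Theorem 4(b), with $\Gamma$ bounded below at the opposite end. Every method then amplifies worst-case noise by $\min\{m,s/k\}^{\Omega(1/a)}$.

## 5 Concluding Remarks

The sum $\Gamma$ determines when sparse regressions linked by a graph can be recovered stably, and a polynomial-time method works at that threshold. For equal sample sizes the characterization is tight up to constants on every graph.

The results have three limits. The converse concerns worst-case noise, so it does not exclude noiseless recovery or a small Gaussian risk below the threshold. The proof uses Gaussian designs. The algorithm is centralized and needs the bounds $s$ and $k_e$ as input.

# Appendix

## A Proof of Lemma 1

We use a Vitali-type selection. Scan the nodes in nonincreasing order of $N_v(r)$. Call $v$ a *center*, and set $\pi(v)=v$, if $B(v,r)$ is disjoint from the balls of all earlier centers. Otherwise let $\pi(v)$ be an earlier center whose ball meets $B(v,r)$. In both cases,
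$$D(v,\pi(v))<2r,\qquad N_{\pi(v)}(r)\ge N_v(r).$$

For a center $o$, put $T_o=B(o,r)\cup\pi^{-1}(o)$. Writing $n(T)=\sum_{u\in T}n_u$, define
$$A(v,u)=\frac{n_u\,\mathbf 1\{u\in T_{\pi(v)}\}}{n(T_{\pi(v)})}.$$
All points of $T_o$ are at distance less than $2r$ from $o$, which gives (a). Part (b) follows from $n(T_{\pi(v)})\ge N_v(r)$.

A node $u$ lies in at most one center's ball and in exactly one fiber of $\pi$. It therefore lies in at most two sets $T_o$. Each contributes $n_u\,n(\pi^{-1}(o))/n(T_o)\le n_u$ to the sum in (c). $\square$

## B Proof of Proposition 2

**• Step 1: A Hardy-type bound.** For $z\in\mathbb R^d$, let $z_{(1)}\ge z_{(2)}\ge\cdots$ be its absolute entries. Put
$$\phi_b(z)=\sum_{j\le b}(j/b)^{1/4}z_{(j)}^2.$$
Hölder's inequality gives
$$\|H_bz\|_{4/3}^2\le\Big(\sum_{j\le b}j^{1/4}z_{(j)}^2\Big)\Big(\sum_{j\le b}j^{-1/2}\Big)^{1/2}\le\sqrt{2b}\,\phi_b(z).$$
Let $|U|\le2b$. Since $1<p\le4/3$,
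$$[z_U]_b\le2^{1/4}b^{-1/4}\|z_U\|_{4/3}\le2b^{-1/4}\|H_bz\|_{4/3}.$$
Hence $[z_U]_b^2\le6\phi_b(z)$. Moreover, $b_1,\dots,b_L$ is geometric with ratio $9$, so
$$\sum_{i=1}^{L+1}\phi_{b_i}(z)\le\Big(\frac1{1-9^{-1/4}}+1\Big)\|z\|^2\le4\|z\|^2.\tag{11}$$

**• Step 2: One thresholding error.** Let $a$ be $b$-sparse, and let $U$ be the union of the supports of $a$ and $H_b(a+z)$. The vector $H_b(a+z)$ is a best $b$-sparse approximation of $(a+z)_U$ in $\ell_p$. By the triangle inequality,
$$[H_b(a+z)-a]_b\le2[z_U]_b.\tag{12}$$

**• Step 3: Summation.** Put $\eta=x-\theta^*$. By (5), we may apply (12) with $a=\theta_u^*-\theta_v^*$ and $z=\eta_u-\eta_v$. Step 1 then bounds the corresponding squared norm in (6) by $48(\phi_{b_i}(\eta_u)+\phi_{b_i}(\eta_v))$.

Row-stochasticity, Lemma 1(c) and (11) give
$$R(\theta^*;x)^2\le48\cdot3\cdot4\,\|\eta\|_{\mathbf n}^2=576\|\eta\|_{\mathbf n}^2.\qquad\square$$

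## C Proof of Theorem 3

We use three known facts.

**(F1)** (Hypercontractivity; Nelson, 1973.) If $Z\sim\mathcal N(0,1)$ and $q\ge2$, then $(\mathbb E|a+bZ|^q)^{2/q}\le a^2+(q-1)b^2$.

**(F2)** (Maurey, 1991.) If $h$ is a standard Gaussian vector and $\mathcal C$ is closed, then $\mathbb E\exp(\mathrm{dist}(h,\mathcal C)^2/4)\le1/\mathbb P(h\in\mathcal C)$.

**(F3)** (Gordon, 1985.) Let $Y_{\delta,z}$ and $Z_{\delta,z}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EY_{\delta,z}Y_{\delta',z'}\ge\mathbb EZ_{\delta,z}Z_{\delta',z'}$, with equality when $\delta=\delta'$. Then for continuous $f$ and real $a$,
$$\mathbb P\Big(\min_\delta\max_z\,[Y_{\delta,z}+f(\delta)]\ge a\Big)\ge\mathbb P\Big(\min_\delta\max_z\,[Z_{\delta,z}+f(\delta)]\ge a\Big).$$

Write $\tilde\delta_v=\Sigma_v^{1/2}\delta_v$. Let $\iota_v(\xi)$ be the array equal to $\xi$ at $v$ and zero elsewhere.

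**• Step 1: A dual potential.** Put $\Pi_0=I$ and $\Pi_i=A_1\cdots A_i$ for $i\le L$. Then
$$I=\sum_{i=1}^L\Pi_{i-1}(I-A_i)+\Pi_L.$$
For any arrays $g$ and $\delta$, it follows that
$$\langle g,\delta\rangle=\sum_{i=1}^{L+1}\sum_{u,v}A_i(u,v)\big\langle(\Pi_{i-1}^\top g)_u,\ \delta_u-\delta_v\big\rangle.$$
Duality in (4) and the Cauchy–Schwarz inequality give
$$|\langle g,\delta\rangle|\le\sqrt{F(g)}\,R(\delta),\qquad F(g):=\sum_{i=1}^{L+1}\sum_u\frac{\big([(\Pi_{i-1}^\top g)_u]_{b_i}^*\big)^2}{n_u}.\tag{13}$$

**• Step 2: The cost of one Gaussian vector.** Let $\xi\in\mathbb R^d$ have centered Gaussian coordinates of variance at most $\tau^2$, with arbitrary dependence. For a fixed vector $a$, Jensen's inequality, (F1) and the triangle inequality in $\ell_{q/2}$ yield
$$\mathbb E\|a+\xi\|_q^2\le\Big(\sum_j(a_j^2+q\tau^2)^{q/2}\Big)^{2/q}\le\|a\|_q^2+q\tau^2d^{2/q}.$$
Since $(d/b)^{2/q}\le e^2$,
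$$\mathbb E\big([a+\xi]_b^*\big)^2\le\big([a]_b^*\big)^2+e^2bq\tau^2.\tag{14}$$

Next we claim that
$$\Pi_i(v,u)\le \frac{n_u}{N_v(9^i/2)}\qquad(0\le i\le L).$$
This is clear for $i=0$. Let $i\ge1$. If $\Pi_{i-1}(v,v')>0$, Lemma 1(a) gives
$$D(v,v')\le\sum_{1\le a<i}4\cdot9^a<9^i/2.$$
Thus $B(v',9^i)\supseteq B(v,9^i/2)$, and the claim follows from Lemma 1(b).

Put $J_0=0$ and $J_i=\lceil9^{i-1}/2\rceil$ for $1\le i\le L+1$. Finite distances are integers, so $N_v(9^{i-1}/2)=N_v(J_i)$. By the claim and row-stochasticity,
$$\sum_u\frac{\Pi_{i-1}(v,u)^2}{n_u}\le\frac1{N_v(J_i)}.$$

Let $q_i=4+\log(d/b_i)$. The block $(J_{i-1},J_i]$ contains at least $b_i/81$ integers, and $J_i\le b_i\le s$. Each $j$ in the block satisfies $q_i\le4\log(ed/j)$ and $N_v(j)\le N_v(J_i)$. Therefore
$$\sum_{i=1}^{L+1}\frac{b_iq_i}{N_v(J_i)}\le324\,\Gamma_v.$$
Apply (14) to every term of $F$. For any fixed array $g$, we get
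$$\mathbb EF(g+\iota_v(\xi))\le F(g)+2400\,\tau^2\,\Gamma_v.\tag{15}$$

**• Step 3: Uniformity over node weights.** Let $h_1,\dots,h_m$ be independent $\mathcal N(0,I_d)$ vectors. We show that with probability at least $1-4m^3e^{-n_{\min}/256}$,
$$\Big|\sum_v\omega_v\langle h_v,\tilde\delta_v\rangle\Big|\le\|\omega\|\Big(\tfrac18\|\tilde\delta\|_{\mathbf n}+81\sqrt{\kappa\Gamma}\,R(\delta)\Big)\tag{16}$$
for all $\omega\in\{0,\dots,m\}^m$ and all $\delta$.

A *word* is a sequence $(v_1,a_1),\dots,(v_t,a_t)$ of distinct nodes with weights in $\{1,\dots,m\}$. Fix a word, and set $g^0=0$ and $\beta=2400\kappa\Gamma$. Given $g^{l-1}$, define the closed convex set
$$\mathcal C_l=\Big\{h:\ F\big(g^{l-1}+a_l\,\iota_{v_l}(\Sigma_{v_l}^{1/2}h)\big)\le\big(1+\tfrac1m\big)\big(F(g^{l-1})+\beta a_l^2\big)\Big\}.$$
By (15) and Markov's inequality, $\mathcal C_l$ has Gaussian measure at least $1/(m+1)$. Let $\bar h_l$ be the projection of $h_{v_l}$ onto $\mathcal C_l$, and put
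$$g^l=g^{l-1}+a_l\,\iota_{v_l}(\Sigma_{v_l}^{1/2}\bar h_l),\qquad\Delta_l=\|h_{v_l}-\bar h_l\|.$$
Since $t\le m$, the construction guarantees
$$F(g^t)\le e\beta\sum_la_l^2\le81^2\kappa\Gamma\sum_la_l^2.\tag{17}$$

The set $\mathcal C_l$ depends only on $h_{v_1},\dots,h_{v_{l-1}}$. Applying (F2) conditionally at each step gives
$$\mathbb E\exp\Big(\tfrac14\sum_{l\le t}\Delta_l^2\Big)\le(m+1)^t.$$
There are at most $m^{2t}$ words of length $t$. Put $\zeta=2m^3e^{-n_{\min}/256}$. We may assume $\zeta\le1/2$, since otherwise the claim is vacuous. With probability at least $1-\sum_{t\ge1}\zeta^t\ge1-2\zeta$, every word satisfies
$$\sum_{l\le t}\Delta_l^2\le t\,n_{\min}/64.\tag{18}$$

Work on this event and fix $\omega$. Form a word by listing the support of $\omega$ in nonincreasing order of weight. Each prefix is a word with the same $\Delta_l$, so it satisfies (18). Summation by parts gives
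$$\sum_la_l^2\Delta_l^2\le\|\omega\|^2n_{\min}/64.$$
Now write
$$\sum_v\omega_v\langle h_v,\tilde\delta_v\rangle=\langle g^t,\delta\rangle+\sum_la_l\langle h_{v_l}-\bar h_l,\tilde\delta_{v_l}\rangle.$$
Bound the first term by (13) and (17). Bound the second by Cauchy–Schwarz and $\sqrt{n_{\min}}\|\tilde\delta\|\le\|\tilde\delta\|_{\mathbf n}$. This proves (16).

**• Step 4: Gaussian comparison.** Let $\delta$ range over $\{\|\tilde\delta\|_{\mathbf n}=1\}$. Let $z=(z_v)$, with $z_v\in\mathbb R^{n_v}$, range over the unit sphere. Take further independent standard Gaussians $\gamma_v\in\mathbb R$ and $\xi_v\in\mathbb R^{n_v}$, and define
$$Y_{\delta,z}=\langle z,X\delta\rangle+\sum_v\gamma_v\|z_v\|\|\tilde\delta_v\|,$$
$$Z_{\delta,z}=\sum_v\big(\|\tilde\delta_v\|\langle\xi_v,z_v\rangle+\|z_v\|\langle h_v,\tilde\delta_v\rangle\big).$$
The covariance of $Y$ minus that of $Z$ equals
$$\sum_v\big(\|z_v\|\|z_v'\|-\langle z_v,z_v'\rangle\big)\big(\|\tilde\delta_v\|\|\tilde\delta_v'\|-\langle\tilde\delta_v,\tilde\delta_v'\rangle\big).$$
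This is nonnegative and vanishes when $\delta=\delta'$. So (F3) applies, and we use it with $f=81\sqrt{\kappa\Gamma}\,R$.

Suppose that (16) holds and that $\|\xi_v\|\ge\sqrt{n_v}/2$ for all $v$. Given $\delta$, put $\alpha_v=\sqrt{n_v}\|\tilde\delta_v\|$ and $\omega_v=\lceil m\alpha_v\rceil$. Since $\|\alpha\|=1$, we have $\|\omega\|\le2m$ and $\langle\omega,\alpha\rangle\ge m$. Choosing $z_v=\omega_v\xi_v/(\|\omega\|\|\xi_v\|)$ gives
$$Z_{\delta,z}+f(\delta)\ge\tfrac14-\tfrac18=\tfrac18.$$
By (F3) and a chi-square tail bound, $\max_zY_{\delta,z}+f(\delta)\ge1/8$ for all $\delta$, with probability at least $1-Cm^3e^{-cn_{\min}}$.

With probability at least $1-2me^{-n_{\min}/512}$, we also have $|\gamma_v|\le\sqrt{n_v}/16$ for all $v$. In that case $\max_zY_{\delta,z}\le\|X\delta\|+1/16$. Hence $\|X\delta\|+f(\delta)\ge1/16$.

Homogeneity and $\|\delta\|_{\mathbf n}\le\|\tilde\delta\|_{\mathbf n}$ give (8). The condition on $n_{\min}$ absorbs the polynomial factors in the failure probability. $\square$

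## D Proof of Theorem 4

**Part (a).** Let $\theta,\theta'\in\Theta$ and $\delta=\theta-\theta'$. By (5), thresholding leaves the differences of $\theta'$ in (6) unchanged. So Proposition 2 gives $R(\delta)=R(\theta;\theta')\le24\|\delta\|_{\mathbf n}$. For small $\kappa\Gamma$, (8) yields $\|\delta\|_{\mathbf n}\le32\|X\delta\|$.

**Part (b).** We place a spike at one node and hide it by matching pursuit over growing balls.

**• Step 1: The best of $g$ random directions.** Take $g$ independent standard Gaussian vectors in $\mathbb R^N$. Let $Q$ be the smallest squared sine of their angles to a fixed direction. We claim that
$$\mathbb EQ\le\exp(-c\log(eg)/N).\tag{19}$$

One squared sine has the law of $\chi/(\chi+Z^2)$, where $\chi\sim\chi^2_{N-1}$ and $Z\sim\mathcal N(0,1)$ are independent. For $t>0$, it is at most $e^{-t/N}$ on the following event.

- If $t\le N$: $Z^2\ge4t$ and $\chi\le2N$.
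- If $t>N$: $Z^2\ge N$, and all $N-1$ Gaussians forming $\chi$ are at most $e^{-t/(2N)}$ in absolute value.

We have $\mathbb P(Z^2\ge x)\ge ce^{-x}$, and $\mathbb P(|Z|\le x)\ge0.48x$ for $x\le1$. So in either case the event has probability at least $ce^{-4t}$.

Take $t=\log(eg)/8$. For a universal $c_0\in(0,1/8]$,
$$\varrho:=\mathbb P(Q>e^{-t/N})\le e^{-c\sqrt g}\le e^{-c_0\log(eg)}.$$
Put $x=c_0\log(eg)/N$. Then $\mathbb EQ\le\varrho+(1-\varrho)e^{-x}$, and $\varrho\le\min\{e^{-x},e^{-c_0}\}$.

If $x\ge2$, this bound is at most $2e^{-x}\le e^{-x/2}$. If $x<2$, it is at most $1-(1-e^{-c_0})x/3$. Both cases give (19).

**• Step 2: Disjoint groups of coordinates.** Put $J=\lceil s/8\rceil$ and $g_j=\lfloor\sqrt{(d-1)/j}\rfloor$ for $j\le J$. Since $J\le(d+2)/4\le d-1$, we have $g_j\ge1$ and
$$\sum_{j\le J}g_j\le\sqrt{d-1}\,(2\sqrt J-1)\le d-1.$$
Choose disjoint groups $I_j\subseteq\{1,\dots,d-1\}$ of sizes $g_j$. Note that
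$$\log(ed/j)\le\log(8eg_j^2)\le4\log(eg_j).$$

**• Step 3: Hiding the spike.** Fix $v$ with $\Gamma_v=\Gamma$. Let $\mathbf e_i$ be the coordinate vectors. Put $\theta'=-\iota_v(\mathbf e_d)\in\Theta$ and $\rho_0=-X\theta'$, so that $\mathbb E\|\rho_0\|^2=n_v$.

For $i\in I_j$, let $a^{j,i}$ be the array equal to $\mathbf e_i$ on $B(v,j)$ and zero elsewhere. At step $j$, choose $i_j\in I_j$ and $c_j\in\mathbb R$ to minimize the norm of
$$\rho_j=\rho_{j-1}+c_jXa^{j,i_j}.$$
The vector $\rho_{j-1}$ is supported on the $N_v(j)$ samples held in $B(v,j)$. The vectors $Xa^{j,i}$ are standard Gaussian on those samples, and are independent of each other and of the past. By (19),
$$\mathbb E\|\rho_J\|^2\le n_v\exp\Big(-c\sum_{j\le J}\frac{\log(ed/j)}{N_v(j)}\Big)\le n_ve^{-c\Gamma/8}.$$
The last inequality holds because the summands in (3) are nonincreasing in $j$.

Let $\theta=\sum_{j\le J}c_ja^{j,i_j}$. Each $\theta_u$ is $s$-sparse. An edge $e$ is cut by at most $k_e$ of the balls $B(v,j)$, so $\theta\in\Theta$.

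Coordinate $d$ is unused by $\theta$, so $\|\theta-\theta'\|_{\mathbf n}^2\ge n_v$. Since $X(\theta-\theta')=\rho_J$, the first bound follows.

**• Step 4: Equal sample sizes.** Single spikes give $\mu(X)\le\min_v\|X_v\mathbf e_1\|^2/n$. This is a minimum of $m$ independent variables of mean one.

Put $\epsilon=5m^{-1/n}$. If $\epsilon>1$, there is nothing to prove. Otherwise each variable is at most $\epsilon$ with probability at least $(0.48\sqrt\epsilon)^n\ge m^{-1/2}$. When all but the first variable exceed $\epsilon$, bound the minimum by the first. This gives
$$\mathbb E\mu(X)\le\epsilon+e^{-(m-1)/\sqrt m}\le Cm^{-1/n}.\qquad\square$$

## E Proofs of Theorem 5 and Corollary 6

Put $\delta^t=\theta^t-\theta^*$ and
$$E=\|X\delta^{t+1}\|^2+\tfrac\lambda2R(\delta^{t+1})^2.$$
Squaring (8) and using $\kappa\Gamma\le2^{-14}\lambda$ gives $\|\delta^{t+1}\|_{\mathbf n}^2\le512E$.

Comparing $\theta^{t+1}$ with $\theta^*$ in (9) gives
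$$\|X\delta^{t+1}\|^2+\lambda R(\theta^{t+1};\theta^t)^2\le2\langle w,X\delta^{t+1}\rangle+\lambda R(\theta^*;\theta^t)^2+\varepsilon.$$
By (7) and Proposition 2,
$$E\le2\nu\sqrt E+2\lambda K^2\|\delta^t\|_{\mathbf n}^2+\varepsilon.$$
Using $2\nu\sqrt E\le E/2+2\nu^2$ and $\lambda K^2=2^{-12}$, we obtain
$$\|\delta^{t+1}\|_{\mathbf n}^2\le\tfrac12\|\delta^t\|_{\mathbf n}^2+2048\nu^2+1024\varepsilon.$$
Iterating proves Theorem 5.

For the corollary, let $\mathcal E$ be the event (8). By (13), $\nu^2\le2F(X^\top w)/\lambda$. Given $w$, the vectors $X_v^\top w_v$ are independent and Gaussian, with coordinate variances at most $\kappa\|w_v\|^2$. Applying (15) one node at a time and averaging over $w$ gives
$$\mathbb EF(X^\top w)\le2400\,\kappa\sigma^2\sum_vn_v\Gamma_v.\qquad\square$$

## F Proof of Theorem 7

**• Step 1: Proposition 2 holds for $R_+$ with a larger constant.** Let $\delta=P(x)-\theta^*$. It satisfies $\|\delta\|\le2\|x-\theta^*\|$ and has at most $4km$ changes.

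After centering, the coordinates without changes vanish. The others consist of at most $8km$ constant runs in total. Write the centered array as a combination of the normalized indicators of these runs. The coefficients have $\ell_2$ norm at most $\|\delta\|$, and hence $\ell_1$ norm at most $\sqrt{8km}\,\|\delta\|$.

Consider the normalized indicator of an interval of length $\ell$. At each support length $2^a$, it has at most two nonzero Haar wavelet coefficients. Each is at most $\min\{2^a,\ell\}/\sqrt{2^a\ell}$ in absolute value. Summing over $a$ and adding the constant basis function bounds its Haar $\ell_1$ norm by $15$. Thus
$$\|W\delta\|_1\le C\sqrt{km}\,\|\delta\|,\qquad\|W\delta\|\le\|\delta\|.$$
Interpolation between $\ell_1$ and $\ell_2$ gives $[z]_b\le\max\{\|z\|,\|z\|_1/\sqrt b\}$. Therefore $[W\delta]_{km}\le C\|x-\theta^*\|$.

Following a spanning tree shows that $\bar\theta^*$ is $S$-sparse. By (12) and Step 1 of Appendix B,
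$$m[\bar\theta^*-H_S(\bar x)]_S^2\le Cm\|\bar x-\bar\theta^*\|^2\le C\|x-\theta^*\|^2.$$
Hence $R_+(\theta^*;x)\le K\|x-\theta^*\|_{\mathbf n}$ for a universal $K$.

Set $R_+(\delta)=R_+(\delta;0)$. It satisfies (7), and it satisfies (8) because $R_+\ge R$. The proof of Theorem 5 therefore applies, with $\nu$ defined using $R_+$.

**• Step 2: The noise term.** Let $g=X^\top w$. For any array $\delta$,
$$\langle g,\delta\rangle=\langle Wg,W\delta\rangle+\Big\langle\sum_vg_v,\ \bar\delta\Big\rangle.$$
It follows that
$$\nu^2\le\frac2\lambda\left(\frac{([Wg]_{km}^*)^2}n+\frac{([\sum_vg_v]_S^*)^2}{mn}\right).$$

Condition on $w$. The coordinates of $Wg$ are Gaussian with variance at most $\kappa\max_v\|w_v\|^2$. Those of $\sum_vg_v$ are Gaussian with variance at most $\kappa\|w\|^2$.

Since $n\ge C\log(em)$, we have $\mathbb E\max_v\|w_v\|^2\le C\sigma^2n$. By (14),
$$\mathbb E\nu^2\le C\kappa\sigma^2\Big(km\log\frac{ed}k+S\log\frac{ed}S\Big)\le C\kappa\,mn\,\psi.$$
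The last step uses $k\le s\le S\le s+km$. Dividing (10) by $mn$ proves (a).

**• Step 3: The lower bound.** We use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). For $1\le b\le d$, it gives a set $\mathcal S_b$ of $b$-sparse unit vectors with mutual distances at least $c$ and $\log|\mathcal S_b|\ge cb\log(ed/b)$. Consider two subsets of $\Theta$.

- The first consists of the arrays whose entries all equal one element of $\mathcal S_s$.
- The second is a Gilbert–Varshamov code of length $m$ over the alphabet $\mathcal S_{\lfloor k/2\rfloor}$, with Hamming distance at least $m/4$. Its log-cardinality is at least $cmk\log(ed/k)$.

Scale either family by $a>0$. Distinct members then have squared distance between $cma^2$ and $4ma^2$. The Kullback–Leibler divergence between their data distributions is
$$\frac{n\|\theta-\theta'\|^2}{2\sigma^2}\le\frac{2mna^2}{\sigma^2}.$$
Choose $mna^2/\sigma^2$ to be a small constant times the log-cardinality of the family. Fano's inequality, or the two-point bound for a family of size two, gives $\|\hat\theta-\theta^*\|^2/m\ge ca^2$ with probability at least $c$. Taking the larger of the two bounds proves (b). $\square$
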